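\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\transp}{{\sf T}}
\newcommand{\define}{\triangleq}
\newcommand{\Dblk}{\mathcal{D}_{\rm blk}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Lyapunov Characterization of Robust
D-Stability with Application to Decentralized Integral Control of
Stable LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Casasanta and Simpson-Porco showed that a real block $D$-stable matrix
is robustly block $D$-stable exactly when $P_D D$ is bounded over all
admissible scalings $D$, where $P_D$ solves the Lyapunov equation of the
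scaled matrix with a fixed negative definite right-hand side. We give a
short direct proof from one resolvent estimate and the Cayley--Hamilton
theorem. The proof makes no use of the block structure, and it yields an
explicit bound, exponential in the dimension. The resolvent estimate
also gives an explicit range of stabilizing decentralized integral gains
for a stable LTI plant whose negated DC loop gain is robustly block
$D$-stable.
\end{abstract}

\section{Introduction}

When $DA$ is Hurwitz no matter which positive diagonal matrix $D$ is
chosen, the real square matrix $A$ is called \emph{$D$-stable}. The
notion comes from mathematical economics \cite{EA56,AM58}. It has a
block version, in which prescribed groups of rows are scaled together
\cite{KK79}. Since an arbitrarily small change in $A$ can destroy the
property \cite{Har80}, one also studies \emph{robust} (block)
$D$-stability, which asks that it hold on a neighbourhood of $A$
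\cite{Abed86}.

These properties matter whenever the parts of a system run at rates that
are chosen independently. Examples include singular perturbations with
several small parameters \cite{KK79,Abed86} and decentralized integral
control \cite{CM94}.

Conditions for robust $D$-stability have been given in terms of the real
structured singular value \cite{LE01}. Recently, Casasanta and
Simpson-Porco \cite[Theorem 1]{CS26} found a Lyapunov characterization:
robust block $D$-stability amounts to block $D$-stability together with
a uniform bound on $\|P_D D\|$, where $P_D$ solves the Lyapunov equation
of $DA$. The hard part is the necessity of this bound. Their proof, the
only one we know of, is by contradiction. It sorts a sequence of
scalings into time scales, extracts convergent subsequences, and shows
that a normalized limit is block triangular. It then eliminates the
blocks of that limit recursively, using a separate result that block
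principal submatrices and Schur complements inherit robust block
$D$-stability. No value for the bound is obtained.

\smallskip
\textit{Contributions:} We prove the full characterization by a
computation with one fixed $D$. The Cayley--Hamilton theorem expresses
$P_D D$ as a finite sum, and one elementary resolvent estimate bounds
every term. Sequences of scalings, time scales, Schur complements and
the inheritance result are not needed. Besides basic linear algebra, we
use only Lyapunov's theorem and the maximum modulus principle. The bound
is explicit, although exponential in the dimension. We also use the
resolvent estimate to reprove the integral control result
\cite[Theorem 2]{CS26}, under the same assumptions and with an explicit
gain threshold.

The tools have classical sources. The finite sum is the alternating
direction implicit (ADI) iteration for Lyapunov equations
\cite{Wach88,LW02}, which is known to terminate when its shifts run
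through the spectrum. Building a real perturbation from the real and
imaginary parts of a vector is standard in work on real stability radii
\cite{Qiu95}. Turning a resolvent estimate into a uniform,
dimension-dependent bound is in the spirit of the Kreiss matrix theorem
\cite{Kre62}. Our contribution is to combine these ideas so that $D$
drops out of every estimate; no result from these four works is assumed.

\smallskip
\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm on
$\complex^n$ and its induced matrix norm, and $\|\cdot\|_{\rm F}$ for
the Frobenius norm. The transpose and conjugate transpose of $X$ are
$X^\transp$ and $X^*$, and $\jj$ is the imaginary unit. A matrix is
Hurwitz if its eigenvalues all have negative real part.

\section{Review of Block $D$-Stability Concepts}

Two definitions and one classical fact will suffice; see \cite{Kus19}
for a survey. Fix block sizes with $n_1+\cdots+n_N=n$, and let
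\[
\Dblk \define \{\mathrm{blkdiag}(d_1I_{n_1},\ldots,d_NI_{n_N})
\mid d_1,\ldots,d_N>0\}.
\]

\begin{definition}
We call $A\in\real^{n\times n}$ \emph{block $D$-stable} when all the
matrices $DA$ with $D\in\Dblk$ are Hurwitz.
\end{definition}

\begin{definition}
We call $A\in\real^{n\times n}$ \emph{robustly block $D$-stable} when,
for some $\mu>0$, all the matrices $A+B$ with $B\in\real^{n\times n}$
and $\|B\|\le\mu$ are block $D$-stable. Any such $\mu$ is a
\emph{margin} for $A$.
\end{definition}

Note that only real perturbations are allowed. The classical fact is
Lyapunov's theorem (see, e.g., \cite[Section 11.9]{Ber09}).

\begin{proposition}\label{Prop:Lyap}
Let $H,Q\in\real^{n\times n}$ with $Q=Q^\transp>0$. The equation
$H^\transp P+PH=-Q$ has a solution $P=P^\transp>0$ if and only if $H$ is
Hurwitz, and in that case the solution is unique.
\end{proposition}

For $H=DA$, the equation reads
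\begin{equation}\label{eq:Lyap}
(DA)^\transp P_D+P_D DA=-Q.
\end{equation}

\section{Main Result: A Short Proof of the Lyapunov Characterization}

The equivalence below is \cite[Theorem 1]{CS26}. The formula for $M$ is
a by-product of our proof.

\begin{theorem}\label{Thm:Main}
A matrix $A\in\real^{n\times n}$ is robustly block $D$-stable if and
only if to each real $Q=Q^\transp>0$ there corresponds $M>0$ with the
following properties for all $D\in\Dblk$:
\begin{enumerate}
\item[(i)] equation \eqref{eq:Lyap} has a unique solution
$P_D=P_D^\transp>0$;
\item[(ii)] $\|P_D D\|\le M$.
\end{enumerate}
If $\mu$ is a margin for $A$, one may take
$M=\gamma(1+2\beta)^{2n}\|Q\|$, where
\begin{equation}\label{eq:Constants}
\gamma\define 4\|A\|/\mu^2,\qquad \beta\define 1+\gamma\|A\|.
\end{equation}
\end{theorem}

The dependence of $M$ on $\mu$ was raised as a question in
\cite[Section IV]{CS26}. Theorem \ref{Thm:Main} gives an upper estimate,
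which we have not tried to optimize. The proof uses only that $D$ is
real and invertible. The theorem therefore remains true if $\Dblk$ is
replaced, here and in the definitions, by any nonempty set of invertible
real $n\times n$ matrices.

\begin{proof}
Sufficiency is proved as in \cite{CS26}. Assume (i) and (ii) for $Q=I$.
For $D\in\Dblk$ and real $B$ with $\|B\|\le 1/(4M)$,
\begin{multline*}
(D(A+B))^\transp P_D+P_D D(A+B)\\
=-I+(P_D DB)^\transp+P_D DB\le-\tfrac12 I.
\end{multline*}
Hence $D(A+B)$ is Hurwitz by Proposition \ref{Prop:Lyap}.

For necessity, let $\mu$ be a margin for $A$, and fix $Q$ and
$D\in\Dblk$. The matrix $H\define DA$ is Hurwitz, so Proposition
\ref{Prop:Lyap} gives (i); write $P=P_D$. To obtain (ii) we use the
following estimate, whose short proof is in the Appendix.

\begin{lemma}\label{Lem:Res}
Let $A,D\in\real^{n\times n}$ with $D$ invertible, and let $\mu>0$.
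Suppose that $D(A+B)$ is Hurwitz for all real $B$ with $\|B\|\le\mu$.
Then, with $\gamma,\beta$ as in \eqref{eq:Constants} and for all
$s\in\complex$ with $\re s\ge0$,
\[
\|(sI-DA)^{-1}D\|\le\gamma,\qquad \|s(sI-DA)^{-1}\|\le\beta.
\]
\end{lemma}

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $H$, listed with
algebraic multiplicity, and put
\begin{align*}
R_k&\define(H+\bar\lambda_kI)^{-1},\\
C_k&\define(H-\lambda_kI)R_k=I-2(\re\lambda_k)R_k.
\end{align*}
These matrices are rational functions of $H$, so they commute with one
another. Lemma \ref{Lem:Res} at $s=-\bar\lambda_k$ gives
\begin{equation}\label{eq:Bounds}
\|R_kD\|\le\gamma,\qquad \|C_k-I\|\le2\beta.
\end{equation}

Expanding both products and using \eqref{eq:Lyap}, we find
\begin{multline*}
(H+\bar\lambda_kI)^*P(H+\bar\lambda_kI)
-(H-\lambda_kI)^*P(H-\lambda_kI)\\
=2(\re\lambda_k)(H^\transp P+PH)=-2(\re\lambda_k)Q.
\end{multline*}
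Multiplying by $R_k^*$ on the left and by $R_k$ on the right yields the
identity behind the ADI iteration (compare \cite[Section 3.1]{KF18}):
\begin{equation}\label{eq:ADI}
P-C_k^*PC_k=(C_k-I)^*QR_k.
\end{equation}

Set $F_0\define I$ and $F_k\define C_1\cdots C_k$. By the
Cayley--Hamilton theorem,
\[
F_n=(H-\lambda_1I)\cdots(H-\lambda_nI)\,R_1\cdots R_n=0.
\]
Multiply \eqref{eq:ADI} by $F_{k-1}^*$ on the left and by $F_{k-1}$ on
the right, and sum over $k$. The left-hand side telescopes to
$P-F_n^*PF_n=P$. Since $R_k$ commutes with $F_{k-1}$, multiplying the
result by $D$ gives
\begin{equation}\label{eq:Sum}
PD=\sum_{k=1}^nF_{k-1}^*(C_k-I)^*\,Q\,F_{k-1}\,(R_kD).
\end{equation}
Let $c\define1+2\beta$. By \eqref{eq:Bounds} we have $\|C_k-I\|\le c-1$
and $\|F_{k-1}\|\le c^{k-1}$, so
\[
\|PD\|\le\gamma\|Q\|\,(c-1)\sum_{k=1}^nc^{2k-2}
\le\gamma c^{2n}\|Q\|.
\]
The right-hand side does not depend on $D$, which proves (ii).
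\end{proof}

\section{Application to Decentralized Integral Control of LTI Systems}

Lemma \ref{Lem:Res} also handles the control problem that motivated
\cite{CS26}. Nothing in this section is needed for Theorem
\ref{Thm:Main}. Take a real plant
\begin{equation}\label{eq:Plant}
\begin{aligned}
\dot x&=A_{\rm p}x+B_{\rm p}u+B^ww,\\
e&=C_{\rm p}x+D_{\rm p}u+D^ww,
\end{aligned}
\end{equation}
with $A_{\rm p}$ Hurwitz and $w$ constant. The input and the error are
split into $N$ groups $u_i\in\real^{m_i}$ and $e_i\in\real^{n_i}$. The
loops in a set $\sigma\subseteq\{1,\ldots,N\}$ are closed by
\begin{equation}\label{eq:Control}
\dot\eta_i=-\varepsilon_ie_i,\qquad u_i=K_i\eta_i,\qquad i\in\sigma,
\end{equation}
and the inputs in the complement $\bar\sigma$ are held constant.
Subscripts $\sigma$ and $\bar\sigma$ select the corresponding blocks.

Let $K\define\mathrm{blkdiag}(K_1,\ldots,K_N)$, and define
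\begin{align*}
G(s)&\define C_{\rm p}(sI-A_{\rm p})^{-1}B_{\rm p}+D_{\rm p},\\
W(s)&\define C_{\rm p}(sI-A_{\rm p})^{-1}A_{\rm p}^{-1}B_{\rm p}K.
\end{align*}
Then $G(s)K=G(0)K+sW(s)$, and $L\define\sup_{\re s\ge0}\|W(s)\|$ is
finite. The next statement is \cite[Theorem 2]{CS26} with an explicit
range of gains. The proof in \cite{CS26} constructs a Lyapunov function,
with a view to nonlinear extensions. Ours is a linear small-gain
argument, closer to the frequency-domain approach of \cite{CM94}.

\begin{theorem}\label{Thm:Control}
Let $A_{\rm p}$ be Hurwitz, let $A\define-G(0)K$ be robustly block
$D$-stable with margin $\mu$, and let $\beta$ be as in
\eqref{eq:Constants}. Fix any $\sigma$ and any constant $w$ and
$u_{\bar\sigma}$. If $\varepsilon_i>0$ and $\beta L\varepsilon_i<1$ for
all $i\in\sigma$, then \eqref{eq:Plant}--\eqref{eq:Control} has a unique
equilibrium, and it is exponentially stable.
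\end{theorem}

\begin{proof}
The closed loop is affine, so it is enough to show that its system
matrix is Hurwitz. This is clear if $\sigma$ is empty. Otherwise, let
$\mathcal E\define\mathrm{blkdiag}(\varepsilon_iI_{n_i})_{i\in\sigma}$.
We claim that, for all complex vectors $v$ and $\re s\ge0$,
\begin{equation}\label{eq:Sub}
\|v\|\le\gamma\|(s\mathcal E^{-1}-A_{\sigma,\sigma})v\|.
\end{equation}
For $s\ne0$, extend $\mathcal E$ to $D\in\Dblk$ by putting
$d_i=\delta>0$ for $i\in\bar\sigma$. Define $z$ by $z_\sigma=v$ and
$z_{\bar\sigma}=\delta s^{-1}A_{\bar\sigma,\sigma}v$. Lemma
\ref{Lem:Res} gives $\|z\|\le\gamma\|(sD^{-1}-A)z\|$, and the
$\bar\sigma$ part of $(sD^{-1}-A)z$ equals
$-A_{\bar\sigma,\bar\sigma}z_{\bar\sigma}$. Letting $\delta\to0$ proves
\eqref{eq:Sub}. The case $s=0$ follows by continuity.

Suppose that the system matrix has an eigenvalue $s$ with $\re s\ge0$
and eigenvector $(x,v)$. Since $A_{\rm p}$ is Hurwitz, $v\ne0$.
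Eliminating $x$ gives $s\mathcal E^{-1}v=-(G(s)K)_{\sigma,\sigma}v$,
that is,
\[
r\define(s\mathcal E^{-1}-A_{\sigma,\sigma})v=-sW_{\sigma,\sigma}(s)v.
\]
By \eqref{eq:Sub}, $\|v\|\le\gamma\|r\|$. Hence $s\neq0$, and
\[
\frac{|s|\,\|v\|}{\|\mathcal E\|}\le\|s\mathcal E^{-1}v\|
\le\|r\|+\|A\|\|v\|\le\beta\|r\|\le\beta L|s|\,\|v\|.
\]
This contradicts $\beta L\|\mathcal E\|<1$.
\end{proof}

\section{Conclusion}

The Lyapunov characterization of robust block $D$-stability follows from
the finite sum \eqref{eq:Sum} and a resolvent estimate that is uniform
in $D$. The same estimate gives an explicit range of integral gains
under the assumptions of Theorem \ref{Thm:Control}. We have not
determined the best dependence of $M$ on $n$ and $\mu$.

\appendices
\section{Supporting Proofs}

\begin{proof}[Proof of Lemma \ref{Lem:Res}]
Put $E\define D^{-1}$. The zero matrix is not Hurwitz, so considering
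$B=-A$ shows that $\mu<\|A\|$. Moreover, for real $B$, nonzero
$z\in\complex^n$ and $\re s\ge0$,
\begin{equation}\label{eq:Test}
Bz=(sE-A)z\quad\Longrightarrow\quad\|B\|>\mu,
\end{equation}
because the equality on the left says that $D(A+B)z=sz$.

Fix $\omega\ge0$ and $z\ne0$, and write
\[
z=x+\jj y,\qquad r\define(\jj\omega E-A)z=p+\jj q,
\]
with $x,y,p,q$ real. We show that $\|z\|\le\gamma\|r\|$ by applying
\eqref{eq:Test} twice. Multiplying $z$ by a scalar of modulus one
changes neither norm, so we may assume that
$z^\transp z=\|x\|^2-\|y\|^2+2\jj x^\transp y$ is real and nonnegative.
Thus $x^\transp y=0$ and $\|y\|\le\|x\|$.

First take $s=\jj\omega$. If $y\ne0$, the real matrix
$B=px^\transp/\|x\|^2+qy^\transp/\|y\|^2$ satisfies $Bz=r$ and
\[
\|B\|^2\le\|B\|_{\rm F}^2
=\frac{\|p\|^2}{\|x\|^2}+\frac{\|q\|^2}{\|y\|^2}
\le\frac{\|r\|^2}{\|y\|^2}.
\]
So \eqref{eq:Test} gives $\|y\|\le\|r\|/\mu$, which is also true if
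$y=0$.

Next take $s=\omega$ and the real vector $u\define x-y$, which has norm
$\|z\|$. From $p=-\omega Ey-Ax$ and $q=\omega Ex-Ay$ we get
\[
v\define(\omega E-A)u=p+q+2Ay.
\]
The real matrix $vu^\transp/\|u\|^2$ maps $u$ to $v$ and has norm
$\|v\|/\|z\|$. So \eqref{eq:Test}, applied to $u$, gives
\[
\mu\|z\|\le\|v\|\le2\|r\|+\frac{2\|A\|}{\mu}\|r\|
\le\frac{4\|A\|}{\mu}\|r\|,
\]
that is, $\|z\|\le\gamma\|r\|$.

Thus $\Phi(s)\define(sE-A)^{-1}=(sI-DA)^{-1}D$ satisfies
$\|\Phi(\jj\omega)\|\le\gamma$ for $\omega\ge0$, and by conjugation for
all real $\omega$. Since $DA$ is Hurwitz, $\Phi$ is holomorphic on
$\re s\ge0$, and it vanishes at infinity. The maximum modulus principle,
applied to $a^*\Phi(s)b$ for unit vectors $a$ and $b$, gives
$\|\Phi(s)\|\le\gamma$ whenever $\re s\ge0$. The second bound follows
from $s(sI-DA)^{-1}=I+\Phi(s)A$.
\end{proof}

\end{document}
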